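# Lifting one coefficient at a time on arbitrary designs: coefficient decay and the choice of update

Claude

*Autonomous unpublished manuscript*

**Summary.** Jansen, Nason and Silverman showed that the lifting coefficients of a Hölder function are small, provided that the matrices producing the scaling coefficients are uniformly bounded. We examine this hypothesis for natural neighbour prediction with their minimum norm update. On an interval it holds for every set of sites. In the plane it can fail, and functions with Hölder exponent $\nu<1$ can have arbitrarily large coefficients. We then reweight and delay the update, keeping the same neighbours and scaling functions. For any sites in a convex body in $\mathbb R^m$ and a sufficiently long delay, a coefficient at scale $\alpha$ is $O(\alpha^{\nu/m})$ for $0<\nu\le2$. When $m=1$ the unmodified transform obeys the same bound. For $\nu>1$, coefficients affected by the boundary are excluded. The delayed transform also has an upper Riesz bound, over all scales, on any graph with non-negative prediction weights. We do not obtain a lower Riesz bound.

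*Keywords:* Irregular data; Lifting; Natural neighbours; Sparsity; Stability; Wavelets

## 1. Introduction

### 1.1. Background

Jansen, Nason and Silverman (2009), henceforth JNS, introduced a wavelet-like transform that removes one data site at a time. The value at that site is predicted from its neighbours, and the residual becomes a wavelet coefficient $d_r$. The neighbours are then updated so that the wavelet has integral zero.

Their sparsity result, proposition 1, concerns a function with Hölder exponent $\nu$. It states that

$$|d_r|\le Ch_r^{\min(\nu,2)},\tag{1}$$

where $h_r$ is the diameter of the set of sites on which $d_r$ depends. It assumes that the matrices $C_r$, which map the data to the scaling coefficients, are uniformly bounded in the maximum norm. Their stability result, proposition 2, bounds a single step, assuming that the angles of all the triangulations are bounded below.

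This leaves open whether the hypothesis on $C_r$ holds, whether $h_r$ can be replaced by the local scale of the coefficient, and what can be said about all the steps together.

### 1.2. Main contributions

Consider natural neighbour lifting on a convex body $\Omega\subset\mathbb R^m$. JNS define the scale $\alpha_r$ to be the volume of the cell that is removed when $r$ sites remain. Our aim is the bound

$$|d_r|\le CL\,\alpha_r^{\nu/m}\le CL\,(|\Omega|/r)^{\nu/m},\qquad 0<\nu\le2,\tag{2}$$

where $L$ is the Hölder constant and $C$ does not depend on the number or positions of the sites. For $\nu>1$ we restrict attention to coefficients unaffected by boundary cells, where linear functions need not be predicted exactly. The proof of bound (1) also requires this exactness. Our results are as follows.

(a) *For $m=1$ the hypothesis of JNS always holds.* For their own algorithm, $\|C_r\|_\infty$ is bounded by an absolute constant, and bound (2) is true (theorems 1 and 2).

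(b) *For $m=2$ it cannot simply be dropped.* For their algorithm on $n$ sites, $\|C_r\|_\infty$ can be of order at least $n$, and bound (1) can fail for every $\nu<1$ (theorem 3).

(c) *A delayed update gives bound (2) in every dimension*, with no hypothesis on $C_r$ or on angles (theorem 4). Its complete inverse transform has norm at most 3 in a natural weighting (theorem 5).

(d) If the update must be immediate, a simple reweighting gives an analogue of bound (1) for $m/2<\nu\le2$, again without either hypothesis (theorem 6).

### 1.3. Other work

For regular dyadic grids the analysis is classical (Cohen *et al.*, 1992). For arbitrary knots, Ciesielski (1963) bounded the orthogonal projection onto linear splines in the maximum norm. Theorem 1 is an analogue for a non-orthogonal projection made of local steps. Vanraes *et al.* (2002) and Jansen (2016) redesigned one-dimensional transforms to control instability, and Oswald (2006) analysed semi-orthogonal linear prewavelets under irregular dyadic refinement.

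The JNS algorithm was extended by Nunes *et al.* (2006) and, for data on edges, by Cao *et al.* (2024). We know of no earlier proof or disproof of its boundedness hypothesis. Other transforms avoid the issue. Samplets (Harbrecht and Multerer, 2022) are orthogonal, with coefficients controlled by cluster diameters, and Matsuda *et al.* (2026) use piecewise constant prediction on tessellations. Neither uses the JNS scaling functions.

### 1.4. Equally spaced example

Bounds (1) and (2) can differ greatly. Take $t_j=(j-\frac12)/n$ in $[0,1]$, and break ties so that sites $2,4,6,\ldots$ are removed in turn. Each update alters a value used in the next prediction, so the coefficient at site $2k<n$ depends on the observation at site 2. Thus $h_r\ge(2k-2)/n$, and bound (1) gives no decay when $k$ is of order $n$. The scale is $1/n$, so bound (2) gives $O(n^{-\nu})$.

### 1.5. Structure of the paper

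Section 2 defines the transform and bounds the error of one prediction. Sections 3 and 4 treat the minimum norm update on the line and in the plane. Section 5 analyses the new updates, and Section 6 concludes.

## 2. General aspects of lifting

### 2.1. The transform

We observe $x_1,\ldots,x_n$ at $n$ sites. The initial scaling functions $\phi_{nj}$ are indicators of disjoint sets with measures $I_{nj}>0$, such as Voronoi cells or weighted nodes of a graph. Set $c_{nj}=x_j$.

Stages are numbered $r=n,n-1,\ldots,l+1$, where $l\ge1$, and $\mathcal S_r$ denotes the $r$ sites present at stage $r$. We remove a site $i_r$ that minimizes $I_{rj}$, breaking ties in any way, and put $\alpha_r=I_{r,i_r}$. Its neighbours $J_r\subset\mathcal S_{r-1}$ carry prediction weights $a^r_j$, which throughout are non-negative and sum to 1. All weights are zero outside $J_r$. For $j\in\mathcal S_{r-1}$ put

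$$\phi_{r-1,j}=\phi_{rj}+a_j^r\phi_{r,i_r},\qquad I_{r-1,j}=I_{rj}+a^r_j\alpha_r.\tag{3}$$

Hence $I_{rj}=\int\phi_{rj}$ and $\alpha_{r-1}\ge\alpha_r$. The predict and update steps are

$$d_r=c_{r,i_r}-\sum_ja_j^rc_{rj},\qquad c_{r-1,j}=c_{rj}+b_j^rd_r.\tag{4}$$

The wavelet $\psi_r=\phi_{r,i_r}-\sum_jb^r_j\phi_{r-1,j}$ has integral zero if $\sum_jb_j^rI_{r-1,j}=\alpha_r$, and the step then preserves $\sum_jI_{rj}c_{rj}$. JNS use the *minimum norm update*

$$b_j^r=\alpha_rI_{r-1,j}\Big/\sum_{k\in J_r}I_{r-1,k}^2,\qquad j\in J_r.\tag{5}$$

We write $C_r$ for the map from the data to $(c_{rj})_{j\in\mathcal S_r}$.

### 2.2. Raw residuals

Without updates, the coefficients would be the *raw residuals*

$$\delta_r=x_{i_r}-\sum_ja^r_jx_j.$$

These residuals and the values on $\mathcal S_l$ can be prescribed freely, and they determine the data. For every update considered here, $c_{rj}-x_j$ is a linear combination of the $d_s$ with $s>r$. By induction,

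$$d_r=\sum_{s\ge r}G_{rs}\delta_s,\qquad G_{rr}=1,$$

with $G$ independent of the data. Let $\mathcal A_r=\{s:G_{rs}\ne0\}$ be the set of stages that influence $d_r$. When bounding $d_r$ we may set $\delta_s=0$ for $s\notin\mathcal A_r$. For $\kappa>0$ write

$$[d]_\kappa=\max_s|d_s|/\alpha_s^\kappa,$$

and define $[\delta]_\kappa$ likewise.

### 2.3. Natural neighbour prediction

Let $\Omega\subset\mathbb R^m$ be compact and convex with non-empty interior, and let the sites $t_j\in\Omega$ be distinct. The $\phi_{nj}$ are the indicators of their Voronoi cells in $\Omega$. When a site is removed, its cell $A$ is divided into parts $A_j$ according to the nearest remaining site. We take $a_j^r=|A_j|/|A|$ and $J_r=\{j:a^r_j>0\}$.

Then $I_{rj}$ is the volume of the current cell of $j$, so $\alpha_r\le|\Omega|/r$. If $A$ does not meet $\partial\Omega$, then $\sum_ja_j^rt_j=t_{i_r}$ (Sibson, 1980). We call $r$ *interior* if no cell removed at a stage in $\mathcal A_r$ meets $\partial\Omega$.

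For $0<\nu\le1$, let $\mathcal H(\nu,L)$ consist of the functions on $\Omega$ with $|x(t)-x(u)|\le L|t-u|^\nu$. For $1<\nu\le2$ we require instead that

$$|x(t)-x(u)-\nabla x(u)'(t-u)|\le L|t-u|^\nu.$$

The data are then $x_j=x(t_j)$.

**Lemma 1.** There is a constant $R$, depending only on $\Omega$, such that at every stage

$$\sigma_r^2:=\sum_ja_j^r|t_j-t_{i_r}|^2\le R^2\alpha_r^{2/m}.$$

For $m=1$ we may take $R=8$.

*Proof.* We use the usual description of a Voronoi diagram by affine functions; compare Aurenhammer (1988). Place $t_{i_r}$ at the origin and define

$$v(y)=\max\Big\{0,\min_{j\in\mathcal S_{r-1}}(|t_j|^2-2y't_j)\Big\},\qquad y\in\Omega.$$

This function is Lipschitz and vanishes outside $A$. Almost everywhere on $A_j$ we have $\nabla v=-2t_j$ and $v-y'\nabla v=|t_j|^2$. Since $\Omega$ is convex and contains the origin, the divergence theorem gives $\int_\Omega\operatorname{div}(vy)\ge0$. Therefore

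$$\alpha_r\sigma_r^2=\int_\Omega(v-y'\nabla v)\le(m+1)\int_\Omega v.$$

Let $\bar v$ be the mean of $v$ on $\Omega$. The Sobolev–Poincaré inequality (see Maz'ya (2011)) states that $\|v-\bar v\|_{m/(m-1)}\le S\|\nabla v\|_1$, with $S$ depending only on $\Omega$. For $m=1$ it holds with the supremum norm and $S=1$. Since $|A|\le|\Omega|/2$ and $\|\nabla v\|_1\le2\alpha_r\sigma_r$, Hölder's inequality gives

$$\tfrac12\int_\Omega v\le\int_A(v-\bar v)\le2S\alpha_r^{1+1/m}\sigma_r.$$

The result follows with $R=4(m+1)S$. ∎

**Corollary 1.** Suppose that $[d]_{\nu/m}\le B[\delta]_{\nu/m}$ for all data. Then every $x\in\mathcal H(\nu,L)$ satisfies bound (2) with $C=BR^\nu$, for all $r$ if $\nu\le1$ and for all interior $r$ if $\nu>1$.

*Proof.* For $s\in\mathcal A_r$, using Sibson's identity when $\nu>1$ and then Jensen's inequality,

$$|\delta_s|\le L\sum_ja_j^s|t_j-t_{i_s}|^\nu\le L\sigma_s^\nu\le LR^\nu\alpha_s^{\nu/m}.\tag{6}$$

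Set the other raw residuals to zero and apply the hypothesis. ∎

## 3. Lifting on the line

In this section $\Omega=[A_-,A_+]$ and the update is (5). This includes the tree-based scheme of JNS on a path, with inverse distance weights and distances measured along the path. In that case $\Omega$ is the convex hull of the sites, and their integrals are twice ours.

### 3.1. A recursion for cumulative sums

A *gap* is an interval between consecutive current sites. We add two *end gaps*, which join the extreme sites to their reflections in $A_-$ and $A_+$. A gap $e$ has length $|e|$ and midpoint $z_e$. The cell of a site runs between the midpoints of its two gaps.

Removing a non-extreme site creates a *merged* gap $e$ from two *parts*, $e_1$ on the left and $e_2$ on the right. The gaps $e_0$ and $e_3$ immediately to its left and right at that moment are its *flanks*. Because a smallest cell is removed,

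$$|e_2|\le|e_0|,\qquad|e_1|\le|e_3|.\tag{7}$$

Also $|e|$ is twice the current scale, so merged gaps are created in order of non-decreasing length.

The gap on a given side of a surviving site never becomes shorter. This gives the following property, together with its mirror image.

**(M)** If $e_1$ is itself merged, its left and right flanks have lengths at most $|e_0|$ and $|e_2|$ respectively. If $e_0$ is merged, its right flank has length at most $|e_1|$.

We now pass to cumulative sums, in the spirit of the commutation principle of Daubechies *et al.* (2001). Let $F(e)$ be the sum of $I_{rj}c_{rj}$ over the sites that precede $e$. Each step preserves the total over the sites involved, so $F(e)$ is constant while $e$ exists.

Consider the step that creates $e$, with scale $\alpha$ and detail $d$. Let $j$ and $k$ be the left and right neighbours, with old coefficients $c_j$ and $c_k$. Their new integrals are $I'_j=(|e_0|+|e|)/2$ and $I'_k=(|e|+|e_3|)/2$. Put

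$$\theta=\frac{(|e|+|e_3|)^2}{(|e|+|e_0|)^2+(|e|+|e_3|)^2}.\tag{8}$$

By equation (5),

$$F(e)=F(e_0)+I'_jc_j+(1-\theta)\alpha d=F(e_3)-I'_kc_k-\theta\alpha d.$$

Averaging these expressions with weights $\theta$ and $1-\theta$ eliminates $d$. Expressing $c_j$ and $c_k$ through differences of $F$ then gives

$$F(e)=\theta\{(1+p)F(e_1)-pF(e_0)\}+(1-\theta)\{(1+q)F(e_2)-qF(e_3)\},\tag{9}$$

where $p=|e_2|/(|e_0|+|e_1|)$ and $q=|e_1|/(|e_2|+|e_3|)$.

Suppose that $\|x\|_\infty\le1$. Then $\Phi(z)=\int_{A_-}^z\sum_jx_j\phi_{nj}$ has Lipschitz constant at most 1. For original gaps and end gaps, $F(e)=\Phi(z_e)$, and we put $u(e)=0$. For merged gaps define $u(e)$ by

$$F(e)=\Phi(z_e)+|e|\,u(e).$$

We have $z_e-z_{e_1}=p(z_{e_1}-z_{e_0})=|e_2|/2$, so

$$|(1+p)\Phi(z_{e_1})-p\Phi(z_{e_0})-\Phi(z_e)|\le|e_2|.$$

Moreover $(1+p)|e_1|+p|e_0|=|e|$. These facts and their mirror images turn equation (9) into

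$$u(e)=\theta\{(1-P)u(e_1)-Pu(e_0)\}+(1-\theta)\{(1-Q)u(e_2)-Qu(e_3)\}+\epsilon_e,\tag{10}$$

where $|\epsilon_e|\le1$, $P=p|e_0|/|e|$ and $Q=q|e_3|/|e|$. By inequalities (7),

$$\frac{|e_2|^2}{|e|^2}\le P\le\frac{|e_2|}{|e|},\qquad\frac{|e_1|^2}{|e|^2}\le Q\le\frac{|e_1|}{|e|}.\tag{11}$$

### 3.2. Uniform boundedness

The absolute values of the four weights in equation (10) sum to exactly 1, so the terms $\epsilon_e$ could conceivably accumulate. We show that the signs prevent this.

**Theorem 1.** There is an absolute constant $C_0$ such that $\|C_r\|_\infty\le C_0$ at every stage of natural neighbour lifting with the minimum norm update, for every set of sites on an interval.

*Proof.* Let $\|x\|_\infty\le1$, and let $M$ be the maximum of $|u(e)|$ over all gaps at all stages. A site with gaps $e'$ and $e''$ on its left and right has coefficient

$$\frac{F(e'')-F(e')}{(|e'|+|e''|)/2},$$

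which has modulus at most $1+2M$. It suffices to bound $M$.

Suppose that $M\to\infty$ along a sequence of designs and data. In each, choose $e^*$ with $|u(e^*)|=M$, and rescale the line so that $|e^*|=1$. This does not change $u$. Label by finite words in $\{0,1,2,3\}$ the gaps reached from $e^*$ by passing repeatedly from a merged gap to a part or flank. By a diagonal argument we may assume the following.

- For each word, whether it is defined and whether its gap is merged are eventually constant. So is the order of creation of any two labelled merged gaps.
- For each labelled gap, $|e|$ converges in $[0,\infty]$ and $u(e)/M$ converges. If the gap is merged, then $\theta$, $P$ and $Q$ also converge.

Labelled merged gaps are created no later than $e^*$, so their lengths are at most 1.

Call a labelled gap *null* if $|e|\to0$. Call it *tight* if it is not null and $|u(e)|/M\to1$, and let its *sign* be that of $\lim u(e)/M$. A tight gap has $u(e)\ne0$ eventually, so it is merged and has length at most 1. The gap $e^*$ is tight.

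Say that a tight gap *leans left* if $\lim\theta>0$ and *leans right* if $\lim\theta<1$. It does at least one of these. By equation (8), it leans left if $|e_0|$ is bounded and leans right if $|e_3|$ is bounded.

Divide equation (10) by $M$ and take limits. A convex combination of numbers in $[-1,1]$ equals $\pm1$ only if every term with positive weight has that same value. Inequalities (7) and (11) therefore give the following rule and its mirror image.

**(R)** Let $e$ be tight and lean left. If $e_1$ is not null, then $e_1$ is tight with the sign of $e$. If $e_2$ is not null, then $e_0$ is tight with the opposite sign.

*Step 1: no tight gap has a null flank.* By symmetry, suppose that $e$ is tight and $e_3$ is null. Then $e$ leans right. By inequalities (7), $e_1$ is null, so $e_2$ is not. By (R), $e_2$ is tight. By (M), its flanks have lengths at most $|e_1|$ and $|e_3|$, so both are null. But inequalities (7) imply that a merged gap is no longer than its two flanks together. Hence $e_2$ is null, a contradiction.

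*Step 2: no tight gap has a null part.* By symmetry, let $e$ be tight and lean left. If $e_2$ is null, then $e_1$ is tight by (R) and has a null right flank by (M). If $e_1$ is null, then $e_0$ is tight by (R) and has a null right flank by (M). Both cases contradict step 1.

*Step 3: the signs are inconsistent.* By symmetry, let $e^*$ lean left. By step 2 and (R), both $e_0^*$ and $g=e_1^*$ are tight. The flanks of $g$ have lengths at most $|e_0^*|\le1$ and $|e_2^*|\le1$, so $g$ leans both ways. By step 2 and (R), its parts $g_1$ and $g_2$ are tight and have the same sign.

Both are merged gaps, and by symmetry we may suppose that $g_2$ was created later. Its left flank is then $g_1$, which has bounded length, so $g_2$ leans left. By step 2 and (R), $g_1$ and $g_2$ have opposite signs. This contradiction completes the proof. ∎

### 3.3. Sparsity

**Theorem 2.** In the setting of theorem 1, for every $\kappa>0$,

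$$[d]_\kappa\le\frac{6C_0}{1-2^{-\kappa}}\,[\delta]_\kappa.$$

Hence every $x\in\mathcal H(\nu,L)$ satisfies $|d_r|\le CL\alpha_r^\nu$, with $C$ depending only on $\nu$. This holds for all $r$ if $0<\nu\le1$ and for all interior $r$ if $1<\nu\le2$.

*Proof.* Fix $r$. For $k\ge0$ let

$$W_k=\{s\ge r:2^{-k-1}\alpha_r<\alpha_s\le2^{-k}\alpha_r\}.$$

Let $x^{(k)}$ be the data that vanish on $\mathcal S_l$ and have raw residuals $\delta_s$ for $s\in W_k$ and zero otherwise. Then $d_r=\sum_kd_r(x^{(k)})$, and theorem 1 gives $|d_r(x^{(k)})|\le2C_0\|x^{(k)}\|_\infty$.

A *chain* is a sequence of stages $s_1>s_2>\cdots$ with $i_{s_{v+1}}\in J_{s_v}$ for each $v$. Iterating

$$|x^{(k)}_{i_s}|\le|\delta_s|\,\mathbb I(s\in W_k)+\max_{j\in J_s}|x_j^{(k)}|$$

bounds $\|x^{(k)}\|_\infty$ by $\max_{s\in W_k}|\delta_s|$ times the largest number of members of $W_k$ in a chain.

Let $H_s$ be the interval between the neighbours of $i_s$, a missing neighbour being replaced by the end of $\Omega$. It contains the cell of $i_s$, has length at most $2\alpha_s$, and increases under inclusion along a chain.

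Suppose that a chain has $N$ members in $W_k$. At the first of these stages, the $N$ corresponding sites are all present, with non-overlapping cells longer than $2^{-k-1}\alpha_r$. Cells only grow, so they all lie in the interval $H_s$ of the last such stage. That interval has length at most $2^{1-k}\alpha_r$, so $N\le3$. Thus

$$\|x^{(k)}\|_\infty\le3\cdot2^{-k\kappa}\alpha_r^\kappa[\delta]_\kappa.$$

Sum over $k$ and apply corollary 1. ∎

## 4. Lifting on Voronoi polygons

In the plane, a site can have a negligible prediction weight and still receive a substantial update from equation (5). This can happen many times while its cell hardly grows.

**Theorem 3.** Let $\Omega$ be the unit disc and $n=3N+3$, with $N\ge1$. There are $n$ sites for which natural neighbour lifting with the minimum norm update satisfies the following at stage $r=2N+3$.

(a) $\|C_r\|_\infty\ge N/12$.

(b) For each $0<\nu\le1$, some $x\in\mathcal H(\nu,1)$ has $|d_r|\ge n^{1-\nu}/144$.

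Since $h_r\le2$ and $\alpha_r=O(1/n)$, no constant independent of the design serves in bound (1) for $\nu<1$, or in bound (2) for $\nu\le1$.

*Proof.* Put $\omega=2\pi/(6N+8)$. Place sites on the circle of radius $\frac12$ about the centre of $\Omega$. In units of $\omega$, their successive angular separations are $2,2,4$, followed by $N$ copies of $1,1,4$. The *hub* is the site between the two separations 2. A *middle* site is one between two separations 1.

The cells are sectors. In units of $\omega/2$, middle sites have area 1, the hub has area 2 and all other sites have area $\frac52$ or 3. Removing a middle site raises the areas of its two adjacent sites from $\frac52$ to 3. No site is adjacent to two middle sites. So the middle sites are removed first, followed by the hub at stage $2N+3$.

Now move the hub a distance $\varepsilon$ towards the centre. Keep $N$ fixed and let $\varepsilon\to0$. For each subset of sites, the areas of the cells and of their parts $A_j$ converge to their unperturbed values, by dominated convergence. For small $\varepsilon$, therefore, the middle sites are still removed first, in some order, and then the hub.

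The hub is now a neighbour of every middle site. To see this, travel along the radius from the centre to that site. Except at the centre, it is strictly the nearest of the sites on the circle. The hub is nearer at the start and further at the end, so at some point these two tie and are nearer than all others.

The only other neighbours are the two adjacent sites. Indeed, the cells of sites on the circle lie in the sectors obtained by ignoring the hub. Non-adjacent sectors meet only at the centre, which is inside the cell of the hub.

At each of the first $N$ stages, the prediction weight of the hub tends to 0, whereas its update weight tends to

$$\frac{1\times2}{3^2+3^2+2^2}=\frac1{11}.$$

Take data equal to 1 at the middle sites and 0 elsewhere. Each of the first $N$ details tends to 1, so the scaling coefficient of the hub tends to $N/11$. In the limit the hub is predicted from its two adjacent sites, which have not been updated, so its detail also tends to $N/11$. Both exceed $N/12$ for small $\varepsilon$, which proves part (a).

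For small $\varepsilon$ the sites are at least $\eta=1/(2n)$ apart. Let $D(t)$ be the distance from $t$ to the nearest middle site, and put $x(t)=\max\{\eta-D(t),0\}^\nu$. This function belongs to $\mathcal H(\nu,1)$ and gives $\eta^\nu$ times the previous data. Since $N\ge n/6$, part (b) follows. ∎

## 5. Updates for graphs and arbitrary dimensions

We return to the general setting of Section 2.1. The removal order, neighbours, prediction weights and scaling functions are left unchanged.

### 5.1. The delayed update

Classical lifting makes all the predictions at one level before updating. We adapt this idea to continuous scales by postponing each update until the scale has grown by a factor $K\in(1,\infty]$, or until its recipient is about to be removed.

For $j\in J_s$, let $\tau(s,j)$ be the largest $q$ with $l<q<s$ such that $i_q=j$ or $\alpha_q\ge K\alpha_s$. If there is no such $q$, put $\tau(s,j)=l$. Just before stage $\tau(s,j)$, or at the end if $\tau(s,j)=l$, add $b^s_jd_s$ to the coefficient at $j$, where

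$$b_j^s=a_j^s\alpha_s/I_{\tau(s,j),j}.$$

The details are still computed by the first formula in (4), now with

$$c_{rj}=x_j+\sum_{s:\ j\in J_s,\ \tau(s,j)\ge r}b_j^sd_s.\tag{12}$$

Once the schedule is tabulated, the number of arithmetic operations is the same as before. The transform is inverted by undoing the operations in reverse order.

Applying equation (3) stage by stage gives

$$\sum_jx_j\phi_{nj}=\sum_{s>l}d_s\psi_s+\sum_{j\in\mathcal S_l}c_{lj}\phi_{lj},\qquad\psi_s=\phi_{s,i_s}-\sum_{j\in J_s}b_j^s\phi_{\tau(s,j),j}.\tag{13}$$

Each wavelet has integral $\alpha_s-\sum_ja^s_j\alpha_s=0$. The scaling functions in $\psi_s$ are built only from stages of scale less than $K\alpha_s$.

### 5.2. Sparsity

**Theorem 4.** For the delayed update and any $\kappa>0$,

$$[d-\delta]_\kappa\le\rho\,[d]_\kappa,\qquad\rho=\frac1{1+\kappa}+\frac2{K^\kappa-1}.$$

If $K^\kappa>3+2/\kappa$, then $\rho<1$ and

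$$(1+\rho)^{-1}[\delta]_\kappa\le[d]_\kappa\le(1-\rho)^{-1}[\delta]_\kappa.$$

In particular, take natural neighbour prediction for any sites in $\Omega\subset\mathbb R^m$, and let $K$ satisfy this condition with $\kappa=\nu/m$. Then every $x\in\mathcal H(\nu,L)$ satisfies bound (2) with $C=R^\nu/(1-\rho)$. This holds for all $r$ if $0<\nu\le1$ and for all interior $r$ if $1<\nu\le2$.

*Proof.* Fix $r>l$ and $j\in\mathcal S_r$. Call a term of the sum in equation (12) *mature* if $\alpha_{\tau(s,j)}\ge K\alpha_s$. There are none if $K=\infty$.

A mature term has $\alpha_s\le\alpha_r/K$. Group these terms by the integer $k\ge1$ for which

$$K^{-k-1}\alpha_r<\alpha_s\le K^{-k}\alpha_r.$$

If $s$ and $s'$ are in the same group, then $\alpha_{\tau(s,j)}\ge K\alpha_s>\alpha_{s'}$, so stage $s'$ precedes stage $\tau(s,j)$. By equation (3), $I_{\tau(s,j),j}$ is therefore at least the sum of $a_j^{s'}\alpha_{s'}$ over the whole group. Hence the weights $b_j^s$ in a group sum to at most 1. The mature terms contribute in absolute value at most

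$$\sum_{k\ge1}K^{-k\kappa}\alpha_r^\kappa[d]_\kappa=\frac{\alpha_r^\kappa[d]_\kappa}{K^\kappa-1}.\tag{14}$$

Any other term has $i_{\tau(s,j)}=j$. Since $j\in\mathcal S_r$, this forces $\tau(s,j)=r$ and $j=i_r$. Now $a_j^s\alpha_s=I_{s-1,j}-I_{sj}$, $\alpha_s\le I_{sj}$ and $I_{rj}=\alpha_r$. These terms thus contribute at most

$$\frac{[d]_\kappa}{\alpha_r}\sum_{s>r}(I_{s-1,j}-I_{sj})I_{sj}^\kappa\le\frac{[d]_\kappa}{\alpha_r}\int_0^{\alpha_r}y^\kappa\,dy=\frac{\alpha_r^\kappa[d]_\kappa}{1+\kappa}.\tag{15}$$

Finally,

$$d_r-\delta_r=(c_{r,i_r}-x_{i_r})-\sum_ja_j^r(c_{rj}-x_j).$$

The first term is bounded by the sum of expressions (14) and (15), and the second by expression (14). This proves the first assertion. The others follow from the triangle inequality and corollary 1. ∎

*Remark 1.* In the plane, $K>5$ suffices for $\nu=2$ and $K>49$ for $\nu=1$. The choice $K=\infty$ serves for all $\nu$ and $m$ at once, at the price of less localized wavelets.

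### 5.3. Stability

The next result controls the effect on the reconstruction of altering any number of coefficients at any scales.

**Theorem 5.** For the delayed update with any $K\in(1,\infty]$, and any numbers $d_s$ and $c_j$,

$$\Big\|\sum_{s>l}d_s\psi_s+\sum_{j\in\mathcal S_l}c_j\phi_{lj}\Big\|_{L_2}^2\le9\Big(\sum_{s>l}\alpha_sd_s^2+\sum_{j\in\mathcal S_l}I_{lj}c_j^2\Big).$$

*Proof.* Let $g$ be the function on the left. Put $g_{qj}=\langle g,\phi_{qj}\rangle/I_{qj}$ and $\gamma_s=g_{s,i_s}$.

For each site $j$ form a weighted list. It starts with $g_{nj}$, of weight $I_{nj}$. It continues with $\gamma_s$, of weight $a_j^s\alpha_s$, for the stages with $j\in J_s$ in the order performed. By equation (3), $g_{qj}$ is the mean of the initial segment accumulated before stage $q$.

The whole list has weight $\alpha_q$ and mean $\gamma_q$ if $j=i_q$. It has weight $I_{lj}$ and mean $g_{lj}$ if $j\in\mathcal S_l$. Let $D_j$ be its weighted sum of squared deviations from its mean. On summing over $j$ the terms $\alpha_s\gamma_s^2$ cancel, leaving

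$$\sum_jD_j=\|g\|^2-\sum_{j\in\mathcal S_l}I_{lj}g_{lj}^2.\tag{16}$$

Doob's inequality says that the maximal function of a martingale has at most twice the $L_2$-norm of its final term (Doob, 1953). Replacing an initial segment of a list by its mean is a conditional expectation, and the corresponding $\sigma$-fields are nested. So a list with values $v_k$, weights $w_k$ and running means $\bar v_k$ satisfies

$$\sum_kw_k\max_{q\ge k}\bar v_q^2\le4\sum_kw_kv_k^2.$$

Apply this to the centred list at $j$. The segment that defines $g_{\tau(s,j),j}$ includes the entry for $s$, so the triangle inequality gives

$$\sum_{s:\,j\in J_s}a_j^s\alpha_s(\gamma_s-g_{\tau(s,j),j})^2\le9D_j.\tag{17}$$

By equation (13),

$$\langle g,\psi_s\rangle=\alpha_s\sum_{j\in J_s}a_j^s(\gamma_s-g_{\tau(s,j),j}).$$

Jensen's inequality with (16) and (17) now yields

$$\sum_{s>l}\frac{\langle g,\psi_s\rangle^2}{\alpha_s}+\sum_{j\in\mathcal S_l}\frac{\langle g,\phi_{lj}\rangle^2}{I_{lj}}\le9\|g\|^2.$$

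The result follows by applying the Cauchy–Schwarz inequality to $\|g\|^2=\sum_sd_s\langle g,\psi_s\rangle+\sum_jc_j\langle g,\phi_{lj}\rangle$. ∎

*Remark 2.* The minimum norm update has no such universal bound. In the design of theorem 3, set the first $N$ details to 1 and all other coefficients to 0. The reconstructed value at the hub tends to $-N/11$ as $\varepsilon\to0$, so the constant would have to be of order at least $N$.

### 5.4. An immediate update

To retain the form (4) exactly, define the *proportional update* by

$$b^r=a^r/\lambda_r,\qquad\lambda_r=\sum_ja_j^rI_{r-1,j}/\alpha_r.$$

Its wavelets have integral zero. On lattices, update weights proportional to prediction weights were used by Kovačević and Sweldens (2000).

**Theorem 6.** For the proportional update, $C_r$ has Euclidean operator norm at most 1, and

$$d_r^2\le3\sum_{s\in\mathcal A_r}\delta_s^2.$$

For natural neighbour prediction, let $V_r$ be the volume of the union of the cells removed at stages in $\mathcal A_r$. Let $x\in\mathcal H(\nu,L)$ with $m/2<\nu\le2$, and let $r$ be interior if $\nu>1$. Then $|d_r|\le CLV_r^{\nu/m}$, with $C$ depending only on $\Omega$ and $\nu$.

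*Proof.* Write $a=a^r$, $b=b^r$ and $\lambda=\lambda_r$. Minimality of $\alpha_r$ gives $\lambda\ge1+|a|^2$. For a vector $y$ and a number $z$, put $d=z-a'y$. Then

$$|y+bd|^2-|y|^2=2z\frac d\lambda-(2\lambda-|a|^2)\frac{d^2}{\lambda^2}\le\frac{z^2}2.\tag{18}$$

Taking $y=(c_{rj})_{j\in J_r}$ and $z=c_{r,i_r}$ shows that no step increases the Euclidean norm of the scaling coefficients.

Next let $\xi_{rj}=c_{rj}-x_j$, so that $\xi_n=0$. Take $y=(\xi_{rj})_{j\in J_r}$ and $z=\xi_{r,i_r}+\delta_r$ in inequality (18). Since $z^2/2\le\xi_{r,i_r}^2+\delta_r^2$, we obtain $|\xi_{r-1}|^2\le|\xi_r|^2+\delta_r^2$. Hence

$$d_r^2\le(|\delta_r|+\sqrt2\,|\xi_r|)^2\le3\sum_{s\ge r}\delta_s^2.$$

By Section 2.2, the sum may be restricted to $\mathcal A_r$.

List $\mathcal A_r$ as $s_1<s_2<\cdots$. At stage $s_k$ the sites $i_{s_1},\ldots,i_{s_k}$ are all present. Their cells do not overlap, have volume at least $\alpha_{s_k}$ and are contained in their cells at removal. Thus $\alpha_{s_k}\le V_r/k$. Inequality (6) gives

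$$d_r^2\le3L^2R^{2\nu}V_r^{2\nu/m}\sum_{k\ge1}k^{-2\nu/m},$$

and the series converges because $\nu>m/2$. ∎

## 6. Conclusions and future possibilities

For natural neighbour lifting with the minimum norm update, the boundedness hypothesis of JNS always holds on the line and can fail in the plane. A sufficiently delayed update gives decay at the local scale on every design in a convex body, with boundary effects excluded when $\nu>1$.

Several questions remain. The constant in theorem 1 comes from a compactness argument and is not explicit. The designs in theorem 3 have very small angles, so they do not decide whether the minimum norm update is bounded on homogeneous planar designs. Least squares prediction with negative weights is not covered. Finally, we have proved no lower Riesz bound, which would be needed to show that noise is averaged at the usual rate at coarse scales. We therefore make no claim about the risk of shrinkage estimators based on the new updates.
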